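# On gauge fixing, score computation and the limits of sampling in diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models generate data by following a prescribed path of noisy distributions. They are guaranteed to do so when the score is known, but the score can be intractable even for distributions that are easy to sample. This is often read as a limit on diffusion models. However, the path determines the drift only up to a gauge, and known hardness results leave open whether another gauge is cheap. We answer this question with three results on drifts that are bounded by $B$ and follow the path to Hellinger error $\varepsilon$. Firstly, if $B\varepsilon$ is polynomially small, the likelihood and the score can be computed from polynomially many evaluations of the drift. The drift may be discontinuous and far from the true one, and no data are needed. Secondly, the product $B\varepsilon$ is the right quantity. If one-way functions exist, a distribution with an intractable score can be followed efficiently, to any inverse polynomial error, with $B\varepsilon$ bounded by a fixed polynomial. Finally, every efficiently samplable distribution, padded with zeros, can be followed efficiently once $B$ may be a large enough polynomial in $1/\varepsilon$ and the size of the sampler.

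## 1 Introduction

A basic question about a class of generative models is which distributions it can generate in polynomial time. Diffusion models (Sohl-Dickstein et al., 2015; Song et al., 2021) commit in advance to a path of distributions $p_t$, obtained by observing the data through Gaussian noise. They then drive a stochastic differential equation along this path. If the score $\nabla\log p_t$ can be computed efficiently, so can samples, with almost no assumption on the data (Chen et al., 2023).

Is there a converse? Montanari and Vu (2025) ask whether every distribution that is easy to sample can also be sampled by a diffusion. Their evidence against is a distribution whose score is conjectured to be intractable. To turn such evidence into a limit on diffusion models, one has to know that they need the score. Horvat and Pfister (2024) showed that the drift has a *gauge freedom*: adding any field $r$ with $\nabla\cdot(p_tr)=0$ leaves the whole path unchanged. The score is only the conservative member of an infinite-dimensional class. Recovering it from another member is an orthogonal projection in $L^2(p_t)$, that is, a high-dimensional elliptic problem with unknown coefficients. So the class might contain a cheap member even when the score is expensive.

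We determine when this can happen. Section 3 gives a polynomial-time algorithm that fixes the gauge. Section 4 uses a gauge field to show that its accuracy requirement is sharp, and section 5 treats much larger drifts. The conclusions are:

1. If the size of the drift is capped, as it is for a denoiser clipped to the data range, following the path to arbitrary polynomial accuracy is computationally equivalent to computing the score. Assuming one-way functions, the answer to the question of Montanari and Vu is then no.
2. If the drift may grow with the accuracy, the equivalence fails from the growth rate $1/\varepsilon$ onwards. At a larger polynomial rate, and with zero padding, the answer is yes.

Earlier hardness results concern the score or drifts close to it. Ghio et al. (2024) locate hard denoising phases along the path for spin glass models, and Song (2024) proves cryptographic hardness of score estimation. Montanari and Vu (2025) show that drifts which are nearly optimal for score matching among efficient ones can sample incorrectly. They also reduce denoising to diffusion sampling, which is the closest result to theorem 1. Their reduction assumes that the law of the *whole trajectory* is correct in relative entropy. By Girsanov's theorem, this already forces the drift to be near the true one. We assume only that the one-time marginals are correct.

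In the other direction, Chewi et al. (2025) compute densities from an $L^2$-accurate score. Khelifa et al. (2026) show that only the conservative component of the score error is needed to control the sampling error. Gauge fields have also been used to reduce discretization error (arXiv:2612.26990). To our knowledge, no earlier work recovers the score from a drift that is only known to have approximately correct marginals.

## 2 Notations and background

Let $X\sim\mu$ take values in the ball of radius $R\ge1$ in $\mathbb R^d$, and let $W$ be an independent Brownian motion. Write $p_t$ for the density of $Y_t=tX+W_t$ and $\gamma_t$ for that of $N(0,tI)$. Time is thus the signal-to-noise ratio, and the usual reverse diffusions are rescalings of this process (Montanari, 2023). We stop at $t=1$, since any other final time can be absorbed into $R$. The denoiser and the score are related by

$$D_t(y):=\mathbb E[X\mid Y_t=y],\qquad \nabla\log p_t(y)=D_t(y)-y/t. \tag{1}$$

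Computing one is therefore the same as computing the other.

**Sampling:** A *model with bound* $B\ge R$ is a Borel field $b_t(y)$ with $|b|\le B$. It generates the process

$$d\hat Y_t=b_t(\hat Y_t)\,dt+dW_t,\qquad \hat Y_0=0, \tag{2}$$

whose densities we call $q_t$. The choice $b=D$ gives $q_t=p_t$. In the weak sense,

$$\partial_tq=-\nabla\cdot(qb)+\tfrac12\Delta q,\qquad \partial_tp=-\nabla\cdot(pD)+\tfrac12\Delta p. \tag{3}$$

As in practice, the drift sees only the current state and time. A drift with memory could draw $X$ once and keep it. Montanari and Vu (2025) make a similar observation.

**Accuracy:** Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H$ and $H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. A model has *marginal error* $\varepsilon$ if $H(p_t,q_t)\le\varepsilon$ for all $t\in(0,1]$. Convexity of relative entropy gives

$$H^2\big(p_t,\,p_t(\cdot-a)\big)\le |a|^2/(2t). \tag{4}$$

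We also use a standard stability bound. Suppose a weakly continuous curve of probability densities $\rho_t$ solves $\partial_t\rho=-\nabla\cdot(\rho f)+\frac12\Delta\rho$ on $[t_0,1]$, with $\int\|f_t\|^2_{L^2(\rho_t)}dt<\infty$. Let $\rho'_t$ be the marginals of the diffusion with bounded drift $b$ started from $\rho_{t_0}$. The superposition principle (Trevisan, 2016) and Girsanov's theorem give

$$H^2(\rho_t,\rho'_t)\le\tfrac12\int_{t_0}^t\|f_s-b_s\|^2_{L^2(\rho_s)}\,ds. \tag{5}$$

**Computation:** A field has *size* $S$ if a Boolean circuit with $S$ gates computes it from its arguments, clipped and truncated to $S$-bit fixed-point numbers. One-way functions are taken to be secure against circuits of polynomial size. The letter $C$ denotes absolute constants, and statements about a family $\mu_n$ refer to large $n$.

## 3 Gauge fixing for density estimation and score computation

Write $b=D+r$. By (3), the model has marginal error zero exactly when the remainder satisfies the gauge condition of Horvat and Pfister (2024),

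$$\nabla\cdot(p_tr_t)=0. \tag{6}$$

This condition is linear, so $r/2$ satisfies it too. Together with (1), this shows that the known field

$$w_t(y):=\tfrac12\big(b_t(y)+y/t\big)$$

solves $\partial_tp+\nabla\cdot(pw)=0$. For a smooth and exact model, integrating $\nabla\cdot w$ along the flow of $w$ therefore gives $\log p_1$ (Chen et al., 2018). The likelihood is gauge invariant, and its gradient is the score.

This argument is not stable. A merely bounded $b$ need not have a flow or a pointwise divergence. Moreover, an accurate stochastic sampler does not directly control the deterministic flow, whose errors can grow exponentially. We therefore replace the gauge condition by an identity that holds for *every* model. Adding the two equations in (3) and using (1) gives

$$\partial_t(p+q)+\nabla\cdot\big((p+q)w\big)=\tfrac12\nabla\cdot\Big((p-q)(b-y/t)-\nabla(p-q)\Big). \tag{7}$$

Thus $w$ nearly transports the *average* of the true and generated densities, with an error flux of order $B\varepsilon$.

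Our algorithm smooths $w$, follows it with a little noise, and compares forward and backward transition densities. Take a grid $t_0<\dots<t_N=1$ with step $h$, and let

$$\hat w_j(y)=\frac1M\sum_{i=1}^M w_{\tau_{ij}}(y+\ell Z_{ij}). \tag{8}$$

Here $\tau_{ij}$ is uniform on $[t_{j-1},t_j]$ and $Z_{ij}$ has standard logistic coordinates, all independent. Let $K_j^\pm(x,\cdot)$ be the density of $N(x\pm h\hat w_j(x),\eta hI)$. On input $y$, set $x_N=y$, draw $x_{j-1}\sim K_j^-(x_j,\cdot)$ for $j=N,\dots,1$, and return

$$\hat L(y)=\log\gamma_{t_0}(x_0)+\sum_{j=1}^N\log\frac{K^+_j(x_{j-1},x_j)}{K^-_j(x_j,x_{j-1})}. \tag{9}$$

Ratios of this form are familiar from annealed importance sampling and stochastic normalizing flows (Neal, 2001; Wu et al., 2020). What we prove is that correct marginals make a single such ratio accurate. Finite differences then give the score.

**Theorem 1 (Gauge fixing).** *Let $\delta\in(0,1/2]$, and let $b$ be a model with bound $B$ and marginal error $\varepsilon$, where*

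$$B\varepsilon\le(\delta/dR)^C.$$

*There is a randomized algorithm that knows only $d,R,B,\delta$, uses $B^8(dR/\delta)^C$ evaluations of $b$ and arithmetic operations, and on input $Y\sim p_1$ returns $\hat L$ and $\hat D$ with*

$$\mathbb P\big(|\hat L-\log p_1(Y)|>\delta\big)\le\delta,\qquad \mathbb E|\hat D-D_1(Y)|^2\le\delta^2 .$$

Consider a family $\mu_n$ whose dimension and radius are polynomial in $n$. Call it *diffusible* if there is a constant $c$ such that, for every $k$, it has models of polynomial size with bound $n^c$ and marginal error $n^{-k}$.

**Corollary 1.**

*(a) A family is diffusible if and only if, for every $k$, there are fields $\hat D$ of polynomial size with $\int_0^1\|\hat D_t-D_t\|^2_{L^2(p_t)}dt\le n^{-k}$.*

*(b) If one-way functions exist, some efficiently samplable family is not diffusible.*

Theorem 1 is a uniform black-box reduction. It therefore also transfers conjectured hardness of denoising, such as that of sparse rank-one matrices used by Montanari and Vu, to every gauge.

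**Remark 1.** If $b$ is $L$-Lipschitz in $(y,t)$, Girsanov's theorem shows that the interpolated Euler–Maruyama scheme with step $h$ is within Hellinger distance $O(L\sqrt{dh}+LBh)$ of (2). Theorem 1 thus covers finely discretized samplers as well.

## 4 The score is not necessary once $B\varepsilon$ is large

We now build data that lie on closed curves. The circulation along these curves is a gauge field at every noise level, and it will cancel the hard part of the score.

One-way functions yield circuits $F:\{\pm1\}^n\to\{0,1\}^{3n}$ of polynomial size with two properties (Håstad et al., 1999; Naor, 1991). The bit $u_1$ is determined by $F(u)$. Yet for uniform $u$, no circuit of polynomial size guesses $u_1$ from $F(u)$ with probability $2/3$. Explicitly, $F(u)=G(u_2,\dots,u_n)\oplus\mathbf 1\{u_1=1\}\sigma$, where $G$ is a pseudorandom generator and the fixed string $\sigma$ is not the XOR of two of its outputs.

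Draw $u$ uniformly. Given $u$, draw $\xi_1,\dots,\xi_{3n}$ independently, with $\xi_j$ binomial$(n,\frac12)$ conditioned to have parity $F_j(u)$. Draw $\theta$ uniformly from $[0,n+3]$ and set

$$X=\big(a(\theta)u,\; nc(\theta),\; c(\theta)\xi\big). \tag{10}$$

We call the three parts the *seed*, the *flag* and the *code*. The amplitudes run around a loop with four legs:

$$(a,c)=\begin{cases}(n^5\theta,\ 0)&\theta\in[0,1],\\ (n^5,\ n^4(\theta-1))&\theta\in[1,2],\\ (n^5e^{-2(\theta-2)},\ n^4e^{-(\theta-2)})&\theta\in[2,n+2],\\ (n+3-\theta)\,(n^5e^{-2n},\ n^4e^{-n})&\theta\in[n+2,n+3].\end{cases}$$

On the first two legs, either the seed is readable or the noise has erased the parities, so denoising is easy. This use of two scales is adapted from Gupta et al. (2024). On the third leg the seed fades before the code does, and denoising means breaking $F$.

Let $X'=\partial_\theta X$ and $r_t(y)=\mathbb E[X'\mid Y_t=y]$. Since the loop is closed, every test function $\phi$ satisfies

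$$\mathbb E[r_t\cdot\nabla\phi(Y_t)]=t^{-1}\mathbb E[\partial_\theta\,\phi(tX+W_t)]=0.$$

So $r$ satisfies (6). Let $\Pi$ project onto the seed coordinates, and put

$$U=X'+X+\Pi X,\qquad f_t(y)=\mathbb E[U\mid Y_t=y]-\Pi y/t .$$

The loop is designed so that $U=0$ on the third leg, which makes $f$ easy to compute. On the other hand, $f=D+r+\Pi\nabla\log p$, so

$$\partial_tp=-\nabla\cdot(pf)+\tfrac12\Delta p+\sum_{i\le n}\partial_i^2p. \tag{11}$$

Thus $f$ follows the path exactly if the seed receives extra noise.

A fine shear flow imitates this noise, as in the dispersion effect of Taylor (1953). Pad $X$ with $n$ zeros and call the resulting law $\mu_n$. The new noisy coordinates $z$ form a Brownian motion. For a small $\ell>0$, let $\psi(z)$ and $\psi''(z)$ have seed coordinates $\psi_i=2\ell\cos(z_i/\ell)$ and $\psi_i''$, and zeros elsewhere. The drift we use is

$$b^*_t(y,z)=\big(f_t(y-\psi(z))-\tfrac12\psi''(z),\ 0\big). \tag{12}$$

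The shear has magnitude of order $1/\ell$ and disturbs the marginals by order $\ell$.

**Theorem 2 (Sharpness).** *Assume that one-way functions exist. The efficiently samplable distributions $\mu_n$, of dimension $5n+1$ and radius at most $n^6$, have the following properties.*

*(a) No field of polynomial size satisfies $\mathbb E|\hat D-D_1|^2\le n^{-4}$ under $p_1$.*

*(b) For every $k$ there are models of polynomial size with marginal error $n^{-k}$ and bound $n^{k+C}$.*

Consequently, no polynomial-time algorithm achieves theorem 1 with $B^{1-\kappa}\varepsilon$ in place of $B\varepsilon$, for any $\kappa>0$.

## 5 A large enough drift can follow every efficient sampler

Theorem 2 concerns one family. With a larger bound, no structure is needed at all.

**Theorem 3 (Universality).** *Let $G:\{\pm1\}^n\to\mathbb R^d$ be a circuit of size at most $S$ with $|G|\le R$, where $S\ge n+d+R$. Let $\mu$ be the law of $G(u)$ for uniform $u$, padded with $n+1$ zeros. For every $\varepsilon\in(0,1/2]$, $\mu$ has a model with marginal error $\varepsilon$ whose size and bound are at most $(S/\varepsilon)^C$.*

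This model never denoises. At each moment it selects a small fraction of the probability mass, erases its state, draws a fresh seed in the padding coordinates, and writes a new sample of $p_t$. It then erases the seed. The last padding coordinate decides whose turn it is, so no memory is required.

**Remark 2.** Padding with zeros only appends zeros to the denoiser. It does not make the score easier to compute.

## 6 Discussion

We asked whether gauge freedom lets a diffusion model avoid an intractable score. For drifts of capped size and high accuracy it does not, because any drift that follows the path determines the likelihood and the score in polynomial time. For drifts of size $1/\varepsilon$ it does, because the tolerated error then leaves room for a shear that acts as extra noise.

The results have limits. The threshold is sharp in its dependence on $B$ and $\varepsilon$, up to polynomial factors in the dimension, radius and target accuracy, which we have not optimized. It is sharp for the Hellinger distance. In total variation, theorem 1 asks that $B^2\,\mathrm{TV}$ be small, and we do not know whether this exponent is optimal. Theorems 2 and 3 concern the continuous-time process, and we do not claim that training would find their drifts.

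In practice, theorem 1 says that changing the training objective or the architecture cannot remove a computational barrier in the score, as long as a clipped model has to follow the Gaussian path accurately.

## A Proof of theorem 1

Let $\alpha\le1/2$ and $\beta\le1$ be positive numbers to be chosen later, and suppose $B\varepsilon\le\beta$. Set $\Lambda=dR/\alpha$ and

$$t_0=(\alpha/R)^2,\quad \ell=\sqrt\beta/B,\quad \eta=\sqrt\beta,\quad N=\lceil B^6/\beta^3\rceil,\quad M=\lceil B^2/\beta\rceil .$$

The sign $\lesssim$ hides a factor $\Lambda^{O(1)}$ that does not depend on $B$ or $\beta$. We work on $[t_0,1]$, where $1/t\lesssim1$.

Let $Z$ have independent standard logistic coordinates, and write $\bar g(y)=\mathbb E\,g(y-\ell Z)$. Every partial derivative of order $k\le2$ of the density of $\ell Z$ is bounded in absolute value by $\ell^{-k}$ times that density. Hence

$$|\partial^k\bar g|\le\ell^{-k}\,\overline{|g|},\qquad k\le 2. \tag{13}$$

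Define

$$m=\frac{\bar p+\bar q}2,\qquad v=\frac{\overline{pD}+\overline{qb}}{2m}-\frac12\nabla\log m .$$

By (3), $\partial_tm+\nabla\cdot(mv)=0$. By (13), the fields $v$ and $\nabla\log m$ are Lipschitz in $y$ uniformly in $t$, and their norms are $\lesssim1/\ell$. A sample of $m_t$ is $W_t+\ell Z$ plus a vector of norm at most $B$. Therefore $\zeta(y)=(|y|-B)_+$ satisfies $\int\zeta^4m\lesssim1$.

**Lemma 1.** *For $t\in[t_0,1]$, we have $\|v-\bar w\|^2_{L^2(m)}\lesssim\beta$ and $\|\nabla\log m\|^2_{L^2(m)}\lesssim1$.*

*Proof.* Substituting $pD=\nabla p+py/t$ gives the smoothed form of (7):

$$2m(v-\bar w)=\overline{(q-p)b}+\tfrac12\nabla(\bar p-\bar q)+(\bar p-\bar q)\bar w+\big(\overline{pb}-\bar p\,\bar b\big)+\frac{\overline{py}-\bar p\,y}{t}.$$

Call the five terms $T_1,\dots,T_5$. We bound $\int|T_i|^2/m$ for each.

Let $e=\overline{|p-q|}$, so that $e\le2m$. Cauchy–Schwarz gives $e^2\le4m\,\overline{(\sqrt p-\sqrt q)^2}$, and hence $\int e^2/m\le4\varepsilon^2$. We have $|T_1|\le Be$ and $|T_2|\le\sqrt d\,e/\ell$. These terms contribute $\lesssim B^2\varepsilon^2+\varepsilon^2/\ell^2\le2\beta$.

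Next, $|T_3|\lesssim(B+\zeta)e$, and

$$\int\frac{\zeta^2e^2}m\le\Big(\int\frac{e^2}m\Big)^{1/2}\Big(4\int\zeta^4m\Big)^{1/2}\lesssim\varepsilon .$$

So $T_3$ contributes $\lesssim B^2\varepsilon^2+\varepsilon\le2\beta$.

Let $Z'$ be an independent copy of $Z$. Then $|T_4|\le B\,\mathbb E|p(y-\ell Z)-p(y-\ell Z')|$. Cauchy–Schwarz, the bound $\bar p\le2m$ and (4) give

$$\int\frac{|T_4|^2}m\le8B^2\,\mathbb E\,H^2\big(p(\cdot-\ell Z),\,p(\cdot-\ell Z')\big)\lesssim B^2\ell^2=\beta .$$

Finally, $T_5=-(\ell/t)\,\mathbb E[Zp(y-\ell Z)]$. Thus $|T_5|^2\le(\ell/t)^2\,\bar p\;\mathbb E[|Z|^2p(y-\ell Z)]$, which contributes $\lesssim\ell^2\le\beta$.

For the second claim, write $\nabla m=\nabla\bar p-T_2$. The density $\bar p$ is a convolution with $\gamma_t$, so its Fisher information is at most $d/t$. Hence $\int|\nabla m|^2/m\lesssim1$. $\square$

Let $\omega$ collect the random variables in (8). Given $\omega$, define two laws of $(x_0,\dots,x_N)$ by the densities

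$$P=p_1(x_N)\prod_jK_j^-(x_j,x_{j-1}),\qquad Q=\gamma_{t_0}(x_0)\prod_jK_j^+(x_{j-1},x_j).$$

On input $Y\sim p_1$ the algorithm samples from $P$, and $\hat L-\log p_1(x_N)=\log(Q/P)$.

**Lemma 2.** $\mathbb E_\omega\mathrm{TV}(P,Q)\le\alpha+\Lambda^{O(1)}\beta^{1/4}$.

*Proof.* Independently of $\omega$, let

$$dV_t=\big(v_t+\tfrac\eta2\nabla\log m_t\big)(V_t)\,dt+\sqrt\eta\,dW_t,\qquad V_{t_0}\sim m_{t_0}.$$

The drift is bounded and Lipschitz, and $m$ solves the associated Fokker–Planck equation, so $V_t\sim m_t$. We use the time reversal theorem of Haussmann and Pardoux (1986). For a Lipschitz drift and a density that is locally $H^1$, square integrably in time, it says that the reversed drift is minus the forward drift plus $\eta\nabla\log m$. Here this equals $-v+\frac\eta2\nabla\log m$. Let $\mathcal V$ be the law of $V$ on the grid.

Let $Q'$ be the chain $Q$ started from $m_{t_0}$. Put $\Delta_j=\hat w_j-h^{-1}\int_{t_{j-1}}^{t_j}\bar w_t\,dt$. Then $Q'$ is the law on the grid of the process with noise $\sqrt\eta\,dW$ whose drift on $[t_{j-1},t_j]$ is $(\bar w_t+\Delta_j)(x_{j-1})$. Girsanov's theorem gives

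$$\mathrm{KL}(\mathcal V\|Q')\le\frac1{2\eta}\sum_j\int_{t_{j-1}}^{t_j}\mathbb E\Big|\big(v_t+\tfrac\eta2\nabla\log m_t\big)(V_t)-(\bar w_t+\Delta_j)(V_{t_{j-1}})\Big|^2dt .$$

The integrand has three sources of error.

- By lemma 1, replacing the first drift by $\bar w_t(V_t)$ costs $\lesssim\beta+\eta^2=2\beta$.
- By (13), $\bar w_t$ has Lipschitz constant $\lesssim B/\ell$. Also $\mathbb E|V_t-V_{t_{j-1}}|^2\lesssim h/\ell^2$. Freezing the position therefore costs $\lesssim B^2h/\ell^4\le\beta$.
- The estimator (8) is unbiased, with $\mathbb E_\omega|\Delta_j(x)|^2\lesssim(B^2+|x|^2)/M$. This costs $\lesssim B^2/M\le\beta$.

Thus $\mathbb E_\omega\mathrm{KL}(\mathcal V\|Q')\lesssim\beta/\eta=\sqrt\beta$. Let $P'$ be the chain $P$ started from $m_1$. The same three estimates, applied to the reversed process with the position frozen at $t_j$, give $\mathbb E_\omega\mathrm{KL}(\mathcal V\|P')\lesssim\sqrt\beta$.

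It remains to compare the initial laws. By (4), $\mathrm{TV}(m_t,p_t)\lesssim\varepsilon+\ell\le2\sqrt\beta$. By convexity, $\mathrm{TV}(p_{t_0},\gamma_{t_0})\le R\sqrt{t_0}=\alpha$. Pinsker's inequality and the triangle inequality finish the proof. $\square$

Choose $\beta=\Lambda^{-C_1}$, with $C_1$ so large that the bound in lemma 2 is at most $2\alpha$. If $|\log(Q/P)|>\sqrt\alpha$, then $|Q/P-1|>\sqrt\alpha/2$. Markov's inequality gives

$$\mathbb P\big(|\hat L(Y)-\log p_1(Y)|>\sqrt\alpha\big)\le8\sqrt\alpha .$$

Let $\lambda=\alpha^{1/4}$ and $\hat s_i=(\hat L(Y+\lambda e_i)-\hat L(Y))/\lambda$. By (4), shifting the input by $\lambda e_i$ raises the failure probability by at most $\lambda$. Moreover,

$$|\partial_i^2\log p_1|=|\mathrm{Var}(X_i\mid Y)-1|\le R^2.$$

So, outside an event of probability $9(d+1)\lambda$, every $\hat s_i$ is within $3R^2\lambda$ of $\partial_i\log p_1(Y)$. Let $\hat D$ be the projection of $Y+\hat s$ onto the ball of radius $R$. By (1),

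$$\mathbb E|\hat D-D_1(Y)|^2\le9dR^4\lambda^2+36(d+1)R^2\lambda .$$

Taking $\alpha=(\delta/dR)^{C_2}$ proves both error bounds. The algorithm makes $2NM(d+1)$ evaluations of $b$. $\square$

## B Proof of corollary 1

We first check that theorem 1 turns a model of polynomial size $S$ and polynomial bound into a circuit of polynomial size. Such a model is constant on the cells of a grid of mesh $2^{-S}$. Each coordinate of each query contains an independent logistic, Gaussian or uniform summand of inverse polynomial width. Except with exponentially small probability, no query therefore lies within $2^{-S-n}$ of a cell boundary. Given the answers, the recursion for $x_j$ is affine and (9) is quadratic, with polynomially bounded coefficients. Polynomially many bits of precision thus reproduce all answers exactly, and the output up to a negligible error. The random bits can be fixed by averaging.

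(a) Given $\hat D$, clip it to norm at most $2R$ and apply (5). Conversely, let $b$ be a model and fix $t\le1$. The field $(y,s)\mapsto\sqrt t\,b_{ts}(\sqrt t\,y)$ is a model for $\sqrt tX$ with the same bound and marginal error. Theorem 1 therefore computes $D_t$ with mean squared error $\delta^2/t$. Use it for $t\ge\delta^2$ and output zero otherwise. The integrated error is at most $\delta^2(R^2+2\log(1/\delta))$. Since the bound $n^c$ does not depend on $k$, any inverse polynomial $\delta$ is allowed.

(b) If the family of theorem 2 were diffusible, theorem 1 would contradict theorem 2(a). $\square$

## C Proof of theorem 2

Call a quantity *negligible* if it is $e^{-\Omega(n)}$. Write $y_0$ for the flag coordinate and $y_1,\dots,y_n$ for the seed coordinates. Here $p_t$ and $D_t$ refer to the unpadded vector (10). Both $X$ and $U$ are bounded by $n^C$.

**Part (a).** The padding is independent noise, so we may ignore it. Let $t=1$ and $A=\{Y_0\ge0.9n^2\}$. Define a bit $\hat u(Y)$, not necessarily efficiently, as follows. Divide the code coordinates by $Y_0/n$, round them, take parities, and return the value of $u_1$ that these parities determine.

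Suppose that $A$ holds and all noise coordinates are at most $\sqrt n$ in absolute value. Then each rounded quantity is within $2\sqrt n/(0.9n)$ of $\xi_j$, so $\hat u=u_1$. Also $c\ge n/2$, so $\theta$ lies on the second or third leg, and $a\ge c^2/n^3\ge1/(4n)$. Hence

$$\mathbb E\big[\mathbf 1_A\,(1/(4n)-\hat uX_1)_+\big]$$

is negligible. By Jensen's inequality, the same holds with $X_1$ replaced by the first coordinate of $D_1(Y)$.

Now condition on the event that $\theta$ lies on the third leg with $c\in[n,2n]$. It has probability $\log2/(n+3)$. With conditional probability $1-o(1)$, the first coordinate of $D_1(Y)$ has sign $u_1$ and magnitude at least $1/(8n)$. If $\mathbb E|\hat D-D_1|^2\le n^{-4}$, Markov's inequality shows that the first coordinate of $\hat D(Y)$ also has sign $u_1$ with conditional probability $1-o(1)$.

On this event $a\le4/n$. Deleting the signal $au$ from $Y$ therefore changes the law of $(u,Y)$ by at most $4/\sqrt n$ in total variation. After the deletion, $Y$ can be sampled from $F(u)$ alone. So $\hat D$ guesses $u_1$ from $F(u)$ with probability $1-o(1)$, a contradiction.

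**Part (b).** Let $t_*=n^{-9}$.

**Lemma 3.** *For every $k$, there are fields of polynomial size, bounded by $n^C$, that approximate $D_t$ for $t\le t_*$ and $f_t$ for $t_*<t\le1$ to error $n^{-k}$ in $L^2(p_t)$.*

*Proof.* Consider a surrogate experiment in which $\xi$ is drawn with parities $F(\mathrm{sign}\,y_1,\dots,\mathrm{sign}\,y_n)$, computed from the *observed* seed coordinates, instead of $F(u)$. For fixed $y$ and $\theta$, its joint density factorizes over the variables $u_i$ and $\xi_j$. Its posterior means of $X$ and $U$ are therefore ratios of one-dimensional integrals in $\theta$ of explicit products.

For $|y|\le n^7$, which fails with negligible probability, the log-weights $y\cdot X-t|X|^2/2$ have polynomial Lipschitz constants in $(\theta,y,t)$. Riemann sums thus evaluate these ratios in polynomial size to any inverse polynomial error.

Let $p^\theta$ be the density of $Y_t$ given $\theta$, and let $J^\theta=p^\theta\,\mathbb E[U\mid Y_t,\theta]$. Tildes denote the surrogate versions, and dropping $\theta$ denotes averaging over it. We distinguish three cases.

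*Faint: $\lambda:=\sqrt t\,c\le n^{-1/2}$.* Let $\varphi$ be the standard normal density. The densities of a code coordinate divided by $\sqrt t$, under the two parities, differ by

$$2^{1-n}\sum_i(-1)^i\binom ni\varphi(\cdot-\lambda i).$$

This is an $n$-th finite difference, so its $L^1$ norm is at most

$$2^{1-n}\lambda^n\|\varphi^{(n)}\|_1\le2^{1-n}\lambda^n\sqrt{n!}\le2^{1-n}.$$

With an extra weight $i$ in the sum, the identity $i\binom ni=n\binom{n-1}{i-1}$ gives the bound $n2^{1-n}$. Since $U$ is affine in $\xi$, both $\|p^\theta-\tilde p^\theta\|_1$ and $\|J^\theta-\tilde J^\theta\|_1$ are negligible.

*Readable: $\sqrt t\,a\ge\sqrt n/2$.* The observed signs equal $u$ except with negligible probability, and the same conclusion holds.

*Hidden: all other $\theta$.* These exist only for $t>t_*$, where $\sqrt t\,n^5>\sqrt n$. They lie on the third leg and have $a<n^5/2$. In particular, $U=0$ in both experiments.

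For $t>t_*$, let

$$E=\{y_0>\sqrt{tn}/2,\ |y_1|<\tfrac34tn^5\}.$$

In both experiments, $E$ fails with negligible probability for hidden $\theta$. It holds with negligible probability on the first leg, because of $y_0$, and on the second leg, because of $y_1$. On the third leg $U$ vanishes, and on the fourth it is negligible. Therefore

$$\int\Big|\frac Jp-\mathbf 1_{E^c}\frac{\tilde J}{\tilde p}\Big|\,p\le\int_E|J|+\int|J-\tilde J|+\sup|U|\int_{E^c}|p-\tilde p|$$

is negligible. Both fields are bounded by $n^C$, so the $L^2$ error is negligible too. Clipping $\Pi y/t$ at $n^C$ also costs a negligible error. This proves the claim for $f$.

For $t\le t_*$ every $\theta$ is faint. The same argument applies with $X$ in place of $U$ and $E=\emptyset$. $\square$

Let $\rho_t(y,z)=p_t(y-\psi(z))\gamma_t(z)$.

**Lemma 4.** *The density $\rho$ solves $\partial_t\rho=-\nabla\cdot(\rho(b^*+e))+\frac12\Delta\rho$ for a field $e$ with $\|e_t\|_{L^2(\rho_t)}\le Cn\ell/t$.*

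*Proof.* Write $p$, $p_i$ and $p_{ii}$ for $p_t$ and its derivatives in $y_i$, evaluated at $y-\psi(z)$. Write $\gamma$, $\gamma_i$ and $\gamma_{ii}$ for $\gamma_t(z)$ and its derivatives in $z_i$. Then

$$\tfrac12\Delta_z\rho=\tfrac12p\,\Delta\gamma+\sum_{i\le n}\big(\tfrac12\psi_i'^2p_{ii}\gamma-\tfrac12\psi_i''p_i\gamma-\psi_i'p_i\gamma_i\big).$$

The shear in (12) cancels the terms containing $\psi_i''$. Let $\chi_i=\frac\ell2\sin(2z_i/\ell)$, so that $\chi_i'=1-\frac12\psi_i'^2$. Equation (11) gives

$$\partial_t\rho+\nabla\cdot(\rho b^*)-\tfrac12\Delta\rho=\sum_{i\le n}\big(\chi_i'p_{ii}\gamma+\psi_i'p_i\gamma_i\big).$$

The operator $\mathcal D_ig=\partial_{z_i}g+\partial_{y_i}(\psi_i'g)$ is a divergence, and it annihilates functions of $y-\psi(z)$. Hence

$$\chi_i'p_{ii}\gamma=\mathcal D_i(\chi_ip_{ii}\gamma)-\partial_{y_i}(\chi_ip_i\gamma_i),\qquad \psi_i'p_i\gamma_i=\mathcal D_i(\psi_ip_i\gamma_i)-\partial_{y_i}(\psi_ip\,\gamma_{ii}).$$

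We have $|\chi_i|,|\psi_i|\le2\ell$ and $|\psi_i'|\le2$. The residual is therefore $-\nabla\cdot(\rho e)$ with

$$|e|\le C\ell\sum_{i\le n}\Big(\frac{|p_{ii}|}p+\frac{|p_i\gamma_i|}{p\gamma}+\frac{|\gamma_{ii}|}\gamma\Big).$$

Under $\rho_t$, the vectors $y-\psi(z)$ and $z$ are independent with laws $p_t$ and $\gamma_t$. The ratios $p_i/p$ and $p_{ii}/p$ are conditional expectations of $-W_{t,i}/t$ and $(W_{t,i}^2-t)/t^2$. Each summand thus has $L^2$ norm at most $C/t$. $\square$

Let $\ell$ be an inverse polynomial, and take the fields of lemma 3 with error $\ell$. Our model uses the approximation of $(D_t,0)$ until time $t_*$. Afterwards it uses (12) with the approximation of $f$, evaluated to sufficient precision. Its bound is $n^C/\ell$.

By (5), its marginal error up to time $t_*$ is at most $\ell$. By (4), $H(\rho_t,p_t\otimes\gamma_t)\le n^C\ell$ for $t\ge t_*$. Markov kernels contract $H$, so restarting the model from $\rho_{t_*}$ changes its later marginals by at most $n^C\ell$. By lemma 4 and (5), the restarted model stays within $n^C\ell$ of $\rho_t$. The marginal error is therefore at most $n^C\ell$, and we take $\ell=n^{-k-C}$. $\square$

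## D Proof of theorem 3

Write the state as $(y,z,c)\in\mathbb R^d\times\mathbb R^n\times\mathbb R$. It suffices to reach total variation error $\varepsilon^2/2$. Choose dyadic numbers $t_*$, $1/M$ and $\tau$, with $M$ an integer, so that each term of the sequence $\varepsilon/S,\ t_*,\ 1/M,\ \tau$ is comparable to a sufficiently large fixed power of the previous one.

**Resetting a block.** Let $x$ stand for $y$ or $z$, and let $|m|\le R$ and $v\in[t_*,1]$. A *reset to $(m,v)$* applies the drift $-\tau^{-2}(x-m)$ for time $\tau$, and then $\lambda(x-m)$ for time $\tau$.

Started from $x$, the result is Gaussian with mean $m+e^{\lambda\tau-1/\tau}(x-m)$. Its variance is continuous in $\lambda$. It is at most $2\tau$ at $\lambda=0$ and exceeds $1$ at $\lambda=\tau^{-2}/2$. We choose $\lambda$ in this range so that the variance is $v$. If $|x|\le3/\tau$, the result is then within $e^{-\Omega(1/\tau)}$ of $N(m,vI)$ in total variation.

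To keep the drift bounded, switch off the expansion where $|x-m|>1/\tau$ and the contraction where $|x|>3/\tau$. Whatever resets are applied or interrupted, $x\cdot\text{drift}\le0$ for $|x|>1/\tau+R$. Itô's formula for $(|x|-1/\tau-R)_+^2$ then shows that the block reaches radius $3/\tau$ before time $1$ with probability at most $S\tau^2$. During the expansion of a complete reset, Doob's inequality shows that the first cutoff acts with probability $O(S\tau^2)$.

**The model.** The coordinate $c$ has no drift, and nothing has a drift before $t_*$. Divide the time after $t_*$ into slots of length $6\tau$, with starting times $t_j$. During slot $j$ the drift is zero unless $\lfloor Mc\rfloor\equiv j\pmod M$. If this congruence holds, the drift performs three resets in succession, with no drift on the block that is not being reset:

1. Reset $z$ to $(0,t_j)$.
2. Reset $y$ to $(t_jG(\mathrm{sign}\,z),\,t_j)$.
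3. Reset $z$ to $(0,t_j)$.

This is a function of the current state and time. Its bound and size are polynomial in $S/\varepsilon$, with the values of $\lambda$ stored in a table. Rounding errors are controlled by (5).

**Its marginals.** If no drift has acted by a time $t\le2t_*$, the law is Gaussian and lies within $R\sqrt{2t_*}$ of the target. This covers $t\le t_*$.

Fix $t>t_*$ and let $T=6M\tau$. Call the path of $c$ *good* if $\lfloor Mc\rfloor$ is constant on $[\max(t_*,t-T),t]$ and is not congruent to the index of the current slot. After time $t_*$, the density of $c$ modulo $1$ is $O(t_*^{-1/2})$. So the path is good except with probability

$$O\big((M^{-1}+MT^{1/4})/\sqrt{t_*}\big).$$

Condition on a good path. The noise driving $(y,z)$ is independent of it. There are two possibilities. In the first, $t\le t_*+T$ and no drift has acted yet, which was treated above. In the second, one complete slot with $t-T\le t_j\le t$ was executed, and no drift has acted since.

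In that slot, the first reset makes $u=\mathrm{sign}\,z$ uniform. The signs stay fixed during the second reset except with probability $O(n\sqrt{\tau/t_*})$. The third reset makes $z$ independent of $y$. Up to the errors listed so far, the conditional law of $(y,z)$ at time $t$ is therefore that of

$$\big(t_jG(u)+N(0,t'I),\ N(0,t''I)\big),$$

with independent components and $|t_j-t|,|t'-t|,|t''-t|\le T$. This law is within $O(ST/t_*)$ of the target law of $(y,z)$.

The bound holds for every good path, and $c_t$ has exactly the law $\gamma_t$. It therefore also holds for the joint law of $(y,z,c)$, after adding the probability of a bad path. Our choice of parameters makes the sum of all errors at most $\varepsilon^2/2$. $\square$
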